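\documentclass[letterpaper]{article}

\usepackage{charter}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,stmaryrd}
\usepackage{enumitem,booktabs,parskip}
\usepackage{algorithm,algorithmic}
\usepackage[font=small]{caption}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
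\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\begin{center}
{\Large Sparse Projections via the Frank-Wolfe Algorithm:\\ the Cost of Backward and Forward Errors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}

\begin{center}
\begin{minipage}{0.9\textwidth}
\begin{center}\textbf{Abstract}\end{center}
{\small We determine the dimension-free number of linear minimizations needed to project a point $x^*$ onto a compact convex set $\cC$ of diameter $D$ in the $\ell_p$-norm, $p\in\left]1,+\infty\right[$. Let $\kappa=\max\{2,p/(p-1)\}$. A variant of the Frank-Wolfe algorithm finds a convex combination of $\cO_p((D/\epsilon)^\kappa)$ vertices, as in the approximate Carath\'eodory theorem, which solves the projection problem to accuracy $\delta$ for a target at distance at most $\epsilon$ from $x^*$. It uses $\cO_p(((D/\epsilon)\ln(\epsilon/\delta))^\kappa)$ linear minimizations, and as many proximal steps that do not involve $\cC$. When $\epsilon/D$ and $\delta/\epsilon$ are small, we prove a matching lower bound for all deterministic algorithms, including the power of the logarithm. If the target cannot be moved and lies within distance $d\geq8\epsilon$ of $\cC$, then locating its projection up to a small $\epsilon$ takes $\Theta_p(D^2d^{p-2}/\epsilon^p)$ linear minimizations for $p\geq2$ and $\Theta_p((D^pd^{2-p}/\epsilon^2)^{1/(p-1)})$ for $p<2$, even with randomization. Lastly, for an arbitrary norm, locating projections up to $D/40$ with $T$ linear minimizations, however far the target, is possible only if the norm is within Banach-Mazur distance $\cO(T)$ of a Euclidean norm.}
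\end{minipage}
\end{center}

\section{Introduction}

Consider a compact convex set $\cC\subset\R^n$ of diameter at most $D$ in the $\ell_p$-norm, $p\in\left]1,+\infty\right[$, and suppose that our only access to $\cC$ is to minimize linear functions over it. Let $\kappa=\max\{2,p/(p-1)\}$. By the approximate Carath\'eodory theorem, every $x^*\in\cC$ is within distance $\epsilon$ of a convex combination of $\cO_p((D/\epsilon)^\kappa)$ vertices, whatever the dimension. If $x^*\notin\cC$, then equally few vertices suffice to approximate the projection of $x^*$ onto $\cC$. However, the point to be approximated is now unknown. How many linear minimizations does it take to find them?

The answer depends on where the error is allowed. We say that $x$ has \emph{forward error} $\epsilon$ if $\|x-\proj_p(x^*,\cC)\|_p\leq\epsilon$. As in numerical analysis, we may instead allow a \emph{backward error}, that is, a perturbation of the data. We call $(x,\tilde x)\in\cC\times\R^n$ an \emph{$(\epsilon,\delta)$-projection} of $x^*$ if
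\begin{align}
 \|\tilde x-x^*\|_p\leq\epsilon\quad\text{and}\quad\|x-\tilde x\|_p\leq\dist_p(\tilde x,\cC)+\delta.\label{def:back}
\end{align}
This is natural when $x^*$ is known only up to $\epsilon$, and the interesting regime is $\delta\ll\epsilon$.

The approximate Carath\'eodory theorem goes back to Maurey's sampling argument \cite{pisier81,barman15}. It was made constructive via mirror descent in \cite{mirrokni17}, and its dependence on the dimension was refined via discrepancy theory in \cite{reis22}. Our starting point is the work of Combettes and Pokutta \cite{cp23}, who derived it from the Frank-Wolfe algorithm (FW) \cite{fw56} and considered sparse projections in the $\ell_p$-norm. Their guarantees concern the value $\|x-x^*\|_p$, as do the Euclidean coresets of \cite{gartner09}. They bound the forward error only for $p=2$, with $\cO(D^2/\epsilon^2)$ iterations regardless of the distance from $x^*$ to $\cC$.

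For a fixed target, methods based on linear minimization need a number of iterations polynomial in $1/\delta$ to reach accuracy $\delta$ in high dimension \cite{jaggi13,lan13}. This remains true over strongly convex sets, both for FW \cite{halbey26} and for general deterministic methods \cite{grimmer26}. We are not aware of earlier tight bounds for~\eqref{def:back}, or for the forward error when $p\neq2$.

\begin{table}[h]
\caption{Worst-case number of linear minimizations. The lower bounds are for large dimension and small $\epsilon/D$. For the backward error, they hold for deterministic algorithms and small $\delta/\epsilon$. For the forward error, they hold for randomized algorithms, and $d\geq8\epsilon$ bounds $\dist_p(x^*,\cC)$. The first three bounds from \cite{cp23} hold with $\tilde x=x^*$, and $D_2$ is the Euclidean diameter.}
\label{tab}
\centering
\begin{tabular}{llll}
\toprule
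\textbf{Error}&\textbf{$\ell_p$-norm}&\textbf{This paper}&\textbf{From \cite{cp23}}\\
\midrule
Backward&$p\in\left[2,+\infty\right[$&$\Theta_p\big((D/\epsilon)^2\ln^2(\epsilon/\delta)\big)$&$\cO(pD^2/\delta^2)$\\[1mm]
(Corollary~\ref{cor:back},&$p\in\left]1,2\right[$&$\Theta_p\big(((D/\epsilon)\ln(\epsilon/\delta))^{p/(p-1)}\big)$&$\cO(n^{(2-p)/p}D_2^2/\delta^2)$\\[1mm]
\ Theorem~\ref{th:lower})&$p=+\infty$&$\cO\big(\ln(2n)(D/\epsilon)^2\ln^2(\epsilon/\delta)\big)$&$\cO(D_2^2/\delta^2)$\\
\midrule
Forward&$p\in\left[2,+\infty\right[$&$\Theta_p(D^2d^{p-2}/\epsilon^p)$&$\cO(D^2/\epsilon^2)$ if $p=2$\\[1mm]
(Theorem~\ref{th:forward})&$p\in\left]1,2\right[$&$\Theta_p\big((D^pd^{2-p}/\epsilon^2)^{1/(p-1)}\big)$&--\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.} Our bounds in the $\ell_p$-norm are collected in Table~\ref{tab}. The main result is the deterministic complexity of~\eqref{def:back}. Once a backward error $\epsilon$ is allowed, the accuracy after $T$ linear minimizations is $\epsilon\exp(-\Theta_p(\epsilon T^{1/\kappa}/D))$ for large $T$. The upper bound holds on every compact convex set and extends to all Lipschitz-continuous convex objectives with a proximal oracle. The number of vertices in the output is that of the approximate Carath\'eodory theorem, and does not depend on $\delta$.

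For the forward error, we show that FW is optimal, and that its cost exceeds the Carath\'eodory bound by a power of $d/\epsilon$ for every $p\neq2$. We then show that the distance-free bound of \cite{cp23} is a Euclidean phenomenon. In any norm, such a bound must grow at least linearly with the Banach-Mazur distance to Euclidean space, and a polynomial dependence is attained after changing the norm by a constant factor (Theorem~\ref{th:rigid}).

\paragraph{Outline.} Section~\ref{sec:prelim} fixes the oracle model, and Section~\ref{sec:fw} recalls the guarantee of FW that we use. The algorithm for the backward error is in Section~\ref{sec:back} and the matching lower bound is in Section~\ref{sec:lower}. Section~\ref{sec:forward} treats the forward error. Two auxiliary lemmas are proved in Appendix~\ref{apx}.

\section{Notation and definitions}
\label{sec:prelim}

We write $\langle\cdot,\cdot\rangle$ for the standard inner product. A vertex of $\cC$ is an extreme point, and the cardinality of a convex combination of vertices is its number of terms. The distance to $\cC$ in the $\ell_p$-norm is $\dist_p(\cdot,\cC)$. For $p\in\left]1,+\infty\right[$, it is attained at a unique point $\proj_p(\cdot,\cC)$, and we set
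\begin{align*}
 s=\min\{p,2\},\qquad\bar p=\max\{p,2\},\qquad\kappa=\frac{s}{s-1}.
\end{align*}
The constants hidden in $\cO_p$, $\Omega_p$, and $\Theta_p$ depend on $p$ only.

Given a query $u\in\R^n$, the linear minimization oracle returns a vertex in $\argmin_{v\in\cC}\langle v,u\rangle$. An algorithm knows the norm, the point $x^*$, and the parameters $D$, $d$, $\epsilon$, $\delta$. It learns about $\cC$ only by calling the oracle, and it must succeed however the oracle breaks ties. We count the calls, and all other computations are exact and free. A randomized algorithm must succeed with probability at least $2/3$ on each instance.

\begin{fact}
\label{fact}
Let $p\in\left]1,+\infty\right[$ and $\omega=\|\cdot\|_p^s$. Let $S=p-1$ if $p\geq2$ and $S=2$ otherwise. For all $x,h\in\R^n$,
\begin{align}
 \omega(x+h)\leq\omega(x)+\langle h,\nabla\omega(x)\rangle+S\,\omega(h).\label{smooth}
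\end{align}
Furthermore, for all $x\in\cC$ and $y\in\R^n$,
\begin{align}
 \|x-\proj_p(y,\cC)\|_p^{\bar p}\leq\frac{2^{\bar p-1}}{s-1}\left(\|x-y\|_p^{\bar p}-\dist_p(y,\cC)^{\bar p}\right).\label{convex}
\end{align}
\end{fact}

For $p\geq2$, inequality~\eqref{smooth} is \cite[Lem.~3.1]{cp23}. For $p<2$, it holds coordinatewise because $t\mapsto\operatorname{sign}(t)|t|^{p-1}$ is $(p-1)$-H\"older with constant $2$. Inequality~\eqref{convex} follows from $\|(a+b)/2\|_p^{\bar p}+(s-1)\|(a-b)/2\|_p^{\bar p}\leq(\|a\|_p^{\bar p}+\|b\|_p^{\bar p})/2$ \cite{bcl94}, with $a=x-y$ and $b=\proj_p(y,\cC)-y$.

\section{Frank-Wolfe and sparse projections}
\label{sec:fw}

Sparse solutions to~\eqref{def:back} exist even with $\delta=0$. Indeed, let $x^*\notin\cC$, let $\pi$ be its projection, and let $u$ be the gradient of $\|\cdot\|_p$ at $\pi-x^*$. Then $\pi$ belongs to the face $\argmin_\cC\langle\cdot,u\rangle$. The approximate Carath\'eodory theorem gives a sparse point $x$ of this face with $\|x-\pi\|_p\leq\epsilon$, and $x$ is exactly the projection of $x^*+x-\pi$. The difficulty is that this argument needs the exact direction $u$.

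Our building block is FW, stopped when its duality gap is at most $\tau$ (Algorithm~\ref{fw}). Lemma~\ref{lem:fw} is a form of its known rate for objectives with H\"older-continuous gradients \cite{nesterov18}; see Appendix~\ref{apx}.

\begin{algorithm}[h]
\caption{Frank-Wolfe, $\mathrm{FW}(F,L,\tau)$}
\label{fw}
\begin{algorithmic}[1]
\REQUIRE Start vertex $z_0$, objective $F$, constant $L$, tolerance $\tau$.
\FOR{$t=0,1,\ldots$}
\STATE $v_t\leftarrow\argmin_{v\in\cC}\langle v,\nabla F(z_t)\rangle$ and $g_t\leftarrow\langle z_t-v_t,\nabla F(z_t)\rangle$
\STATE \textbf{if} $g_t\leq\tau$ \textbf{then return} $z_t$
\STATE $z_{t+1}\leftarrow z_t+\gamma_t(v_t-z_t)$, where $\gamma_t=\min\{1,(g_t/(2L))^{1/(s-1)}\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:fw}
Let $s\in\left]1,2\right]$, $0<\tau\leq2L$, and let $F\colon\R^n\to\R$ be convex and differentiable, with
\begin{align*}
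 F(x+\gamma(v-x))\leq F(x)+\gamma\langle v-x,\nabla F(x)\rangle+L\gamma^s
\end{align*}
for all $x,v\in\cC$ and $\gamma\in[0,1]$. Then Algorithm~\ref{fw} returns $x\in\cC$ such that
\begin{align*}
 F(x)-\min_\cC F\leq\max_{v\in\cC}\,\langle x-v,\nabla F(x)\rangle\leq\tau.
\end{align*}
The number of calls and the cardinality of $x$ are at most $12(2L/\tau)^{1/(s-1)}$.
\end{lemma}

\section{Convergence rate with a backward error}
\label{sec:back}

\subsection{Frank-Wolfe with decreasing penalties}

We work with a general objective. It need not be smooth: smoothness is required only of the norm in which the backward error is measured.

\begin{assumption}
\label{aspt}
The norm $\|\cdot\|$ is such that $\omega=\|\cdot\|^s$ is differentiable and satisfies~\eqref{smooth}, where $s\in\left]1,2\right]$ and $S\geq1$. With respect to this norm, $\cC\subset\R^n$ is a compact convex set of diameter at most $D$, and $f\colon\R^n\to\R$ is convex and $1$-Lipschitz-continuous.
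\end{assumption}

For a multiplier $u\in\R^n$ and a penalty $\mu>0$, let
\begin{align}
 F_{u,\mu}(x)=\min_{y\in\R^n}f(y)+\langle x-y,u\rangle+\mu\|x-y\|^s.\label{env}
\end{align}
This function is convex. Let $y$ attain the minimum at $x$, and let $g=u+\mu\nabla\omega(x-y)$. Using the same $y$ at $x+h$, together with~\eqref{smooth}, gives
\begin{align}
 F_{u,\mu}(x+h)\leq F_{u,\mu}(x)+\langle h,g\rangle+\mu S\|h\|^s.\label{envsmooth}
\end{align}
Thus $F_{u,\mu}$ is differentiable with $\nabla F_{u,\mu}(x)=g$, and the optimality of $y$ reads $g\in\partial f(y)$. Evaluating the gradient is a proximal step on $f$, which does not involve $\cC$.

Algorithm~\ref{dp} applies FW to a sequence of these functions. The penalty decreases together with the tolerance, so reaching a higher accuracy does not make a phase longer.

\begin{algorithm}[h]
\caption{Frank-Wolfe with Decreasing Penalties (DP-FW)}
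\label{dp}
\begin{algorithmic}[1]
\REQUIRE Start vertex $z_0$, backward error $\epsilon$, accuracy $\delta$.
\STATE $J\leftarrow\lceil\log_2(\epsilon/\delta)\rceil$ and $u_0\leftarrow0$
\STATE $\eta_0,\eta_J\leftarrow\epsilon/7^{1/s}$, and $\eta_j\leftarrow\epsilon/(7J)^{1/s}$ for $0<j<J$
\FOR{$j=0$ \TO $J$}
\STATE $\tau_j\leftarrow2^{-j}\eta_0$, $\mu_j\leftarrow\tau_j/\eta_j^s$, and $F_j\leftarrow F_{u_j,\mu_j}$
\STATE $x_j\leftarrow\mathrm{FW}(F_j,\mu_jSD^s,\tau_j)$, started at $z_0$
\STATE $y_j\leftarrow$ a minimizer in~\eqref{env} for $F_j(x_j)$, and $u_{j+1}\leftarrow\nabla F_j(x_j)$
\ENDFOR
\RETURN $x=x_J$ and $a=x_J-y_J$
\end{algorithmic}
\end{algorithm}

The outer loop is an augmented Lagrangian method, i.e., a proximal point method on the dual \cite{rockafellar76}. FW has been combined with smoothing and with augmented Lagrangians in \cite{argyriou14,gidel18,yurtsever19}, where the penalty is constant or increasing. The closest idea is the recursive regularization used to find near-stationary points in Euclidean stochastic optimization \cite{allenzhu18,davis18}, which also costs $1/\epsilon^2$ up to logarithmic factors. In our analysis, the key point is that the displacements caused by the phases add up in $s$-th powers.

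\begin{theorem}
\label{th:back}
Let Assumption~\ref{aspt} hold, $0<\epsilon\leq D$, and $0<\delta\leq\epsilon/2$. Let $\kappa=s/(s-1)$ and $m=(14S)^{1/(s-1)}(D/\epsilon)^\kappa$. Then DP-FW makes at most $24m\lceil\log_2(\epsilon/\delta)\rceil^\kappa$ calls. It returns $x\in\cC$ with cardinality at most $12m$ and $a\in\R^n$ such that
\begin{align*}
 \|a\|\leq\epsilon\quad\text{and}\quad f(x-a)\leq\min_{v\in\cC}f(v-a)+\delta.
\end{align*}
\end{theorem}

\begin{proof}
By~\eqref{envsmooth} and $\eta_j\leq D$, Lemma~\ref{lem:fw} applies to each phase, with the bound $12(2S)^{1/(s-1)}(D/\eta_j)^\kappa$. This equals $12m$ for $j\in\{0,J\}$ and $12mJ^{1/(s-1)}$ otherwise. The bounds on the cardinality and on the number of calls follow. Moreover, for all $j$,
\begin{align}
 u_{j+1}\in\partial f(y_j)\quad\text{and}\quad\langle v-x_j,u_{j+1}\rangle\geq-\tau_j\quad\text{for all }v\in\cC.\label{cert}
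\end{align}
Hence, for all $v\in\cC$, we have $f(v-a)\geq f(y_J)+\langle v-x_J,u_{J+1}\rangle\geq f(x-a)-\delta$.

It remains to bound $a_j=x_j-y_j$. By optimality of $y_0$, we have $\mu_0\|a_0\|^s\leq f(x_0)-f(y_0)\leq\|a_0\|$, so $\|a_0\|\leq\eta_0$. Let $j\geq1$. On the one hand,
\begin{align*}
 F_j(x_j)\leq F_j(x_{j-1})+\tau_j\leq f(y_{j-1})+\langle a_{j-1},u_j\rangle+\mu_j\|a_{j-1}\|^s+\tau_j.
\end{align*}
On the other hand, by~\eqref{cert} for the phase $j-1$,
\begin{align*}
 F_j(x_j)&=f(y_j)+\langle x_j-y_j,u_j\rangle+\mu_j\|a_j\|^s\\
 &\geq f(y_{j-1})+\langle x_j-y_{j-1},u_j\rangle+\mu_j\|a_j\|^s\\
 &\geq f(y_{j-1})+\langle a_{j-1},u_j\rangle-\tau_{j-1}+\mu_j\|a_j\|^s.
\end{align*}
Since $\tau_{j-1}+\tau_j=3\mu_j\eta_j^s$, we obtain $\|a_j\|^s\leq\|a_{j-1}\|^s+3\eta_j^s$. Therefore $\|a_J\|^s\leq(1+3+3)\epsilon^s/7=\epsilon^s$.
\end{proof}

\subsection{Application to sparse projections}

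\begin{corollary}
\label{cor:back}
Let $\cC\subset\R^n$ be a compact convex set of $\ell_p$-diameter at most $D$, $x^*\in\R^n$, $0<\epsilon\leq D$, and $0<\delta\leq\epsilon/2$. Let
\begin{align*}
 m=\begin{cases}
 28^{1/(p-1)}(D/\epsilon)^{p/(p-1)}&\text{if }p\in\left]1,2\right[,\\
 pD^2/\epsilon^2&\text{if }p\in\left[2,+\infty\right[,\\
 \ln(2n)D^2/\epsilon^2&\text{if }p=+\infty,
 \end{cases}
\end{align*}
and let $\kappa=2$ if $p=+\infty$.
\begin{enumerate}[label=(\roman*)]
\item DP-FW finds an $(\epsilon,\delta)$-projection $(x,\tilde x)$ of $x^*$, where $x$ has cardinality $\cO(m)$, with $\cO(m\lceil\log_2(\epsilon/\delta)\rceil^\kappa)$ calls.
\item If $p<+\infty$ and $\dist_p(x^*,\cC)\leq d$, then $\cO_p(m\ln^\kappa((d+\epsilon)/\delta))$ calls suffice to also ensure $\|x-\proj_p(\tilde x,\cC)\|_p\leq\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
One call provides a start vertex. For (i), apply Theorem~\ref{th:back} and Fact~\ref{fact} to $f=\|\cdot-x^*\|_p$, and set $\tilde x=x^*+a$. If $p=+\infty$, use in Assumption~\ref{aspt} the $\ell_r$-norm with $r=2+\ln n$, for which $\|\cdot\|_\infty\leq\|\cdot\|_r\leq\mathrm{e}\|\cdot\|_\infty$.

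For (ii), apply (i) with an accuracy $\delta'\leq\delta$. Then $\|x-\tilde x\|_p\leq d+2\epsilon$, so~\eqref{convex} gives $\|x-\proj_p(\tilde x,\cC)\|_p^{\bar p}=\cO_p((d+\epsilon)^{\bar p-1}\delta')$. It suffices to take $\delta'=c\,\delta^{\bar p}/(d+\epsilon)^{\bar p-1}$ for a small $c>0$ depending on $p$.
\end{proof}

\section{Lower bound for the backward error}
\label{sec:lower}

For $p=2$, the phases of DP-FW cost one factor $\ln(\epsilon/\delta)$, and sharing the budget $\epsilon^2$ among them costs another. We show that both are necessary.

\begin{theorem}
\label{th:lower}
For every $p\in\left]1,+\infty\right[$, there exists $c_p>0$ with the following property. Let $0<\epsilon\leq c_pD$ and $0<\delta\leq c_p\epsilon$, and let $n$ be large enough. Consider a deterministic algorithm that returns an $(\epsilon,\delta)$-projection whenever $\cC\subset\R^n$ is a polytope of $\ell_p$-diameter at most $D$ and $\dist_p(x^*,\cC)\leq3\epsilon$. Then, in the worst case, its number of calls is at least
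\begin{align*}
 c_p\left(\frac{D}{\epsilon}\ln\frac{\epsilon}{\delta}\right)^\kappa.
\end{align*}
The same holds for returning any pair $(x,\tilde x)$ with $\|\tilde x-x^*\|_p\leq\epsilon$ and $\|x-\proj_p(\tilde x,\cC)\|_p\leq\delta$.
\end{theorem}

No sparsity is required of the output. The proof uses a resisting oracle \cite{nemirovsky83}. After a few calls, $\cC$ is known to contain the convex hull of the answers and to be contained in the halfspaces that they certify. Since the algorithm chooses $\tilde x$, we have to keep these two sets apart in a whole neighborhood, whereas the usual constructions do so at a single minimizer. We achieve this with a potential that measures the slack of a halfspace at all scales at once.

\subsection{A potential for halfspaces}

We write points of $\R^N\times\R$ as $x=(h,b)$, where $h$ is the horizontal part and $b$ is the height. Let $e_0=(0,1)$. Fix $M>0$ and $\Lambda\geq1$, and let $G(x)=M\|h\|_s^s$. A \emph{slack function} is an affine function $A$ with $A(x+e_0)=A(x)+1$. Given a polytope $\cK$ and $\gamma\in\left]0,1\right]$, let
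\begin{align*}
 q_A(t)=\gamma\max_{x\in\cK}\exp(-tA(x)-G(x))\quad\text{and}\quad Z(A;\cK,\gamma)=\int_0^\Lambda q_A(t)\dd t.
\end{align*}
We say that $A$ is \emph{admissible} for $(\cK,\gamma)$ if $A\geq0$ on $\cK$ and $Z(A;\cK,\gamma)\leq1$. In that case $q_A$ is nonincreasing, so
\begin{align}
 tq_A(t)\leq1\quad\text{for all }t\in[0,\Lambda].\label{mono}
\end{align}

\begin{lemma}
\label{lem:breg}
Let $c_1=4/(s-1)$. If the horizontal parts of $x$ and $y$ lie in a common closed orthant, then
\begin{align*}
 G(x)-G(y)-\langle x-y,\nabla G(y)\rangle\leq c_1\left(G(x)+G(y)-2G\left(\frac{x+y}{2}\right)\right).
\end{align*}
\end{lemma}

\begin{proof}
It suffices to treat one coordinate. Let $a,a'\geq0$ be distinct, $\phi(\theta)=((1-\theta)a+\theta a')^s$, and $c=s(s-1)(a-a')^2\max\{a,a'\}^{s-2}$. On $\left]0,1\right[$ we have $\phi''\geq c$, and $\phi''(\theta)$ is at most $c\theta^{s-2}$ if $a<a'$ and $c(1-\theta)^{s-2}$ otherwise. Hence
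\begin{align*}
 \phi(1)-\phi(0)-\phi'(0)&=\int_0^1(1-\theta)\phi''(\theta)\dd\theta\leq\frac{c}{s-1},\\
 \phi(0)+\phi(1)-2\phi(1/2)&=\int_0^1\min\{\theta,1-\theta\}\phi''(\theta)\dd\theta\geq\frac{c}{4}.\qedhere
\end{align*}
\end{proof}

Lemma~\ref{lem:step} builds the answer to a query. It shows that adding this answer to $\cK$ leaves all admissible halfspaces valid and almost admissible.

\begin{lemma}
\label{lem:step}
There exist $C_s>0$ and $\lambda_s\in\left]0,1\right[$, depending on $s$ only, such that the following holds. Let $\cK$ be a polytope whose horizontal parts lie in a common closed orthant, and let $B$ be admissible for $(\cK,\gamma)$ with $Z(B;\cK,\gamma)=1$. For $r\in\left]0,\Lambda\right]$, let $x_r$ minimize $rB+G$ over $\cK$. Let $e$ be a horizontal vector with $\|e\|_s=1$, supported on coordinates that vanish on $\cK$. Set
\begin{align*}
 W=\int_0^\Lambda rq_B(r)\dd r,\qquad z=\frac{1}{W}\int_0^\Lambda rq_B(r)x_r\dd r,\qquad v=z-B(z)e_0+e,
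\end{align*}
and $\cK^+=\conv(\cK\cup\{v\})$. Then:
\begin{enumerate}[label=(\roman*)]
\item $z\in\cK$ and $G(z)\leq2\ln\Lambda+1$;
\item if $A$ is admissible for $(\cK,\gamma)$ and constant in the direction $e$, then $A\geq0$ on $\cK^+$ and
\begin{align*}
 Z(A;\cK^+,\gamma)\leq1+C_sM^{-1/(s-1)}+\Lambda\exp(-\lambda_s^sM).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_2=1+c_1\geq5$ and $\lambda_s=1/(112c_2)$. The function $rB+G$ is strictly convex in $h$ and increasing in $b$, so $x_r$ is unique and continuous in $r$. Let
\begin{align*}
 \beta_r=B(x_r)\geq0\quad\text{and}\quad\alpha_r=A(x_r)-B(x_r).
\end{align*}
By Danskin's theorem, $q_B'(r)=-\beta_rq_B(r)$. We will use twice the elementary inequality
\begin{align}
 q\ln(1/q)\leq2q\ln t+t^{-2}\quad\text{for all }q>0\text{ and }t\geq1.\label{ent}
\end{align}

\emph{Step 1: position of the new point.} The point $z$ is an average of points of $\cK$. The function $q_B$ is a probability density bounded by $1$, so its mean satisfies $W\geq1/2$. We have $G(x_r)\leq\ln(1/q_B(r))$, so (i) follows from the convexity of $G$ and from~\eqref{ent} with $t=\Lambda$. Next, $q_A(r)\geq q_B(r)\exp(-r\alpha_r)\geq q_B(r)(1-r\alpha_r)$, i.e.,
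\begin{align}
 rq_B(r)\alpha_r\geq q_B(r)-q_A(r).\label{kl}
\end{align}
By integration, $A(v)=A(z)-B(z)\geq(1-Z(A;\cK,\gamma))/W\geq0$. Thus $A\geq0$ on $\cK^+$.

\emph{Step 2: reduction to a Frank-Wolfe gap.} Each point of $\cK^+$ can be written $x=(1-\lambda)y'+\lambda v$ with $y'\in\cK$ and $\lambda\in[0,1]$. Since $G(x)\geq M\lambda^s$, the points with $\lambda>\lambda_s$ contribute at most $\Lambda\exp(-\lambda_s^sM)$ to $Z(A;\cK^+,\gamma)$. Let $q^+(t)$ be the maximum of $\gamma\exp(-tA-G)$ over the points with $\lambda\leq\lambda_s$. It remains to prove that
\begin{align}
 \int_0^\Lambda(q^+(t)-q_A(t))\dd t\leq C_sM^{-1/(s-1)}.\label{goal}
\end{align}
Replace $(A,B,e_0,\Lambda,G,\gamma)$ with $(WA,WB,e_0/W,\Lambda/W,G-\ln(\gamma W),1)$. This replaces each of the functions $q=q_A,q_B,q^+$ with $t\mapsto Wq(Wt)$. It preserves their integrals, the points $z$ and $v$, Lemma~\ref{lem:breg}, and the inequalities~\eqref{mono} and~\eqref{kl}. Thus we can assume that $W=1$ and $\gamma=1$, where $G$ now includes an additive constant. We still have $\Lambda\geq1$, since $W\leq\Lambda$. Now $rq_B(r)\dd r$ is a probability measure.

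Fix $t\in\left]0,\Lambda\right]$. Let $F=tA+G$, let $y$ minimize $F$ over $\cK$, and set
\begin{align*}
 P=F(y)=\ln(1/q_A(t))\quad\text{and}\quad g=\langle y-(v-e),\nabla F(y)\rangle.
\end{align*}
For $x=(1-\lambda)y'+\lambda v$, the convexity of $F$ and the optimality of $y$ give
\begin{align*}
 F(x)=F(x-\lambda e)+M\lambda^s\geq P-\lambda g+M\lambda^s.
\end{align*}
If $g\leq0$, then $q^+(t)=q_A(t)$. If $g>0$, then $\lambda g-M\lambda^s\leq\min\{\lambda_sg,\,g^\kappa M^{-1/(s-1)}\}$ for all $\lambda\in[0,\lambda_s]$. Using $\exp(\phi)-1\leq\phi\exp(\phi)$, we obtain in this case
\begin{align}
 q^+(t)-q_A(t)\leq c_3M^{-1/(s-1)}q_A(t)\exp(2\lambda_sg),\label{incr}
\end{align}
where $c_3=\sup_{g>0}g^\kappa\exp(-\lambda_sg)$.

\emph{Step 3: bounding the gap.} We have $v-e=\int_0^\Lambda rq_B(r)(x_r-\beta_re_0)\dd r$, so
\begin{align*}
 g=\int_0^\Lambda rq_B(r)g_r\dd r,\quad\text{where }g_r=\langle y-x_r,\nabla F(y)\rangle+t\beta_r.
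\end{align*}
By optimality of $y$, we have $g_r\leq t\beta_r$. An integration by parts gives, for $a\in[0,\Lambda]$,
\begin{align}
 \int_a^\Lambda rq_B(r)\beta_r\dd r\leq aq_B(a)+\int_a^\Lambda q_B(r)\dd r.\label{parts}
\end{align}
The right-hand side is $1$ for $a=0$. For $a>0$ it is at most $2/a+1/a$, because $q_B$ is a nonincreasing density with mean $1$. Therefore
\begin{align}
 g\leq t\quad\text{and}\quad\int_{t/2}^\Lambda rq_B(r)g_r\dd r\leq6.\label{far}
\end{align}

Suppose now that $t\geq2c_2$. By~\eqref{mono}, we have $P\geq\ln t\geq1$, and $H=A+G$ is nonnegative on $\cK$ because $q_A(1)\leq1$. The functions $F$, $G$, and $H$ differ by affine functions, so Lemma~\ref{lem:breg} gives
\begin{align*}
 \langle y-x_r,\nabla F(y)\rangle\leq F(y)-F(x_r)+c_1(H(x_r)+H(y)).
\end{align*}
Here $H(y)\leq P$, $F(x_r)\geq(t-1)A(x_r)$, and $H(x_r)\leq A(x_r)+\ln(1/q_B(r))$. Hence
\begin{align}
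 g_r\leq c_2P+c_1\ln(1/q_B(r))+c_2\beta_r-(t-c_2)\alpha_r.\label{near}
\end{align}
We integrate~\eqref{near} over $[0,t/2]$ against $rq_B(r)\dd r$. By~\eqref{ent} and~\eqref{parts}, the first three terms contribute at most $c_2P+c_1(2\ln t+1)+c_2$. For the last term, we use~\eqref{kl}, Markov's inequality for $q_B$, and the monotonicity of $q_A$:
\begin{align*}
 \int_0^{t/2}rq_B(r)\alpha_r\dd r\geq\left(1-\frac{2}{t}\right)-\left(1-\frac{t}{2}q_A(t)\right)=\frac{t}{2}q_A(t)-\frac{2}{t}.
\end{align*}
Since $t/2\leq t-c_2\leq t$, the last term contributes at most $2-t^2q_A(t)/4$. Together with~\eqref{far}, this yields
\begin{align}
 g\leq7c_2\ln\frac{1}{q_A(t)}-\frac{t^2}{4}q_A(t)\quad\text{for all }t\in[2c_2,\Lambda].\label{gap}
\end{align}

\emph{Step 4: integration.} For $t\leq2c_2$ we have $g\leq2c_2$, so by~\eqref{incr} these values of $t$ contribute at most $c_3\exp(4\lambda_sc_2)M^{-1/(s-1)}$ to~\eqref{goal}. Let $t>2c_2$ be such that $g>0$, and let $q=q_A(t)$. By~\eqref{gap} and the choice of $\lambda_s$, we have $\exp(2\lambda_sg)\leq q^{-1/8}$. Also by~\eqref{gap},
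\begin{align*}
 t^2q\leq28c_2\ln(1/q)\leq224c_2q^{-1/8}.
\end{align*}
Thus $q\exp(2\lambda_sg)\leq q^{7/8}\leq(224c_2/t^2)^{7/9}$, which is integrable on $\left[1,+\infty\right[$. With~\eqref{incr}, this proves~\eqref{goal}.
\end{proof}

\subsection{The resisting oracle}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $T\geq1$ and suppose that the algorithm makes at most $T$ calls. It suffices to consider $T\leq((D/\epsilon)\ln(\epsilon/\delta))^\kappa$, so the dimension below can be chosen independently of the algorithm.

\emph{Setting.} Let $N=T(T+1)$. For $n$ large enough, there is a linear map $E\colon\R^N\to\R^{n-1}$ with $\|h\|_s\leq\|Eh\|_p\leq2\|h\|_s$ for all $h$. This is trivial for $p\leq2$, and it is Dvoretzky's theorem for $p>2$ \cite{pisier89}. Let
\begin{align*}
 \iota(h,b)=((D/9)Eh,\epsilon b)\quad\text{and}\quad x^*=(0,-3\epsilon).
\end{align*}
We build polytopes in $\R^N\times\R$ and take their images by $\iota$, so each query defines a linear form $\ell$ on $\R^N\times\R$. Set
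\begin{align*}
 \rho=\frac{45\epsilon}{D},\qquad M=T^{1/\kappa}\rho^{1-s},\qquad m=M^{1/(s-1)},\qquad\ln\Lambda=(C_s+2)M\rho^s+1.
\end{align*}
Then $T/m=M\rho^s=\rho T^{1/\kappa}$. Since $M\geq\rho^{1-s}$, taking $c_p$ small ensures that
\begin{align}
 \rho<1,\qquad2\ln\Lambda+1<M,\qquad\Lambda\exp(-\lambda_s^sM)\leq1/m.\label{param}
\end{align}
Let $\gamma_k=\exp(-(C_s+1)k/m)$, and split the horizontal coordinates into $T$ blocks of size $T+1$.

\emph{Answering the queries.} We maintain a polytope $\cK_k$ and a list of affine functions that are nonnegative on $\cK_k$. Each function in the list is either a slack function admissible for $(\cK_k,\gamma_k)$, or nonincreasing in the height. Initially $\cK_0=\{0\}$, and the list contains only $A_0(h,b)=b+1$, which is admissible.

Let $\ell$ be the $k$-th query, rescaled so that $\ell(e_0)=1$ if $\ell(e_0)>0$. Let $B_0=\ell-\min_{\cK_{k-1}}\ell$.
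\begin{enumerate}[label=(\alph*)]
\item If $\ell(e_0)\leq0$ or $Z(B_0;\cK_{k-1},\gamma_{k-1})\leq1$, we answer with a vertex of $\cK_{k-1}$ minimizing $\ell$. We add $B_0$ to the list and set $\cK_k=\cK_{k-1}$.
\item Otherwise, by continuity, there exists $c>0$ such that $B=B_0+c$ satisfies $Z(B;\cK_{k-1},\gamma_{k-1})=1$. Let $e_k$ be a vector supported on the $k$-th block, with $\|e_k\|_s=1$, on which the first $k$ queries vanish. We answer with the point $v_k$ given by Lemma~\ref{lem:step} for $e=e_k$, which satisfies $B(v_k)=0$. We add $B$ to the list and set $\cK_k=\conv(\cK_{k-1}\cup\{v_k\})$.
\end{enumerate}
All horizontal parts are nonnegative combinations of the vectors $e_j$, $j\geq1$, so they lie in a common orthant and the lemma applies. In case (b), all functions in the list are constant in the direction $e_k$. Those that are nonincreasing in the height are nonnegative at $v_k$, because $B(z)>0$. The others, including $B$, are admissible for $(\cK_k,\gamma_k)$ by Lemma~\ref{lem:step}(ii) and~\eqref{param}. The invariant is therefore maintained. If the algorithm stops early, we leave the polytope unchanged until step $T$.

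\emph{The remaining room.} Let $(h,b)\in\cK_T$ with $\|h\|_s\leq\rho$, and let $A$ be a slack function in the list. By~\eqref{mono},
\begin{align*}
 1\geq\Lambda\gamma_T\exp(-\Lambda A(h,b)-M\rho^s)=\exp(1-\Lambda A(h,b)),
\end{align*}
so $A(h,b)\geq1/\Lambda$. Hence all functions in the list are nonnegative on
\begin{align*}
 \cK'=\conv(\cK_T\cup\{(h,b-1/\Lambda)\}).
\end{align*}
Every answer thus minimizes its query over both $\cK_T$ and $\cK'$.

The answers are also vertices of both polytopes. Indeed, $0$ is their only point of maximal height. By Lemma~\ref{lem:step}(i) and~\eqref{param}, each point $z$ used in case (b) has a horizontal part of norm less than $1$, so $v_k$ is the only point with the maximal coefficient $1$ on $e_k$.

In both polytopes, horizontal parts have norm at most $2$, and heights lie in $[-1,0]$ because $A_0\geq0$. Their images by $\iota$ have diameter at most $8D/9+\epsilon\leq D$, and they contain $0$, which is at distance $3\epsilon$ from $x^*$.

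\emph{Conclusion.} Let $(x,\tilde x)$ be the output, $\cC=\iota(\cK_T)$, and $\iota(h,b)=\proj_p(\tilde x,\cC)$. Since $\|\tilde x-x^*\|_p\leq\epsilon$ and $0\in\cC$, we have $\dist_p(\tilde x,\cC)\leq4\epsilon$. Hence $(D/9)\|Eh\|_p\leq5\epsilon$ and $\|h\|_s\leq\rho$. Define $\cK'$ from this point, and let $\cC'=\iota(\cK')$.

Along the segment from $\iota(h,b)$ to $\iota(h,b-1/\Lambda)$, the last coordinate exceeds that of $\tilde x$ by at least $\epsilon$, and the distance to $\tilde x$ is at most $4\epsilon$. The derivative of this distance with respect to the last coordinate is therefore at least $4^{1-p}$, so
\begin{align*}
 \dist_p(\tilde x,\cC)-\dist_p(\tilde x,\cC')\geq4^{1-p}\epsilon/\Lambda.
\end{align*}
The output must be correct for both $\cC$ and $\cC'$. Under either requirement of the theorem, $\|x-\tilde x\|_p$ is then within $\delta$ of both distances. Thus $2\delta\geq4^{1-p}\epsilon/\Lambda$, which gives
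\begin{align*}
 \ln\frac{\epsilon}{\delta}\leq2p+1+45(C_s+2)\frac{\epsilon}{D}T^{1/\kappa}.
\end{align*}
For $c_p$ small, the left-hand side is at least $2(2p+1)$, and the bound on $T$ follows.
\end{proof}

\section{The forward error}
\label{sec:forward}

We now keep the target fixed. For $p\neq2$, the projection is in general only H\"older-continuous \cite{bjornestal79}, so a small backward error does not give a forward error of the same order. We show that no algorithm can avoid this loss.

\subsection{A hidden vertex}

Let $z_+,z_-,h_1,\ldots,h_m\in\R^n$ be such that $z_+-z_-,h_1,\ldots,h_m$ are linearly independent. For $\sigma\in\{-1,1\}^m$ and $\xi\in\{+,-\}$, let
\begin{align*}
 \cC_{\sigma,\xi}=\conv\big(\{\sigma_ih_i+z_+,\ \sigma_ih_i+z_-\mid i\in\llbracket1,m\rrbracket\}\cup\{z_\xi\}\big).
\end{align*}
This is a pyramid with apex $z_\xi$ over a prism. Its points are
\begin{align}
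 x=\sum_{i=1}^mw_i\sigma_ih_i+wz+(1-w)z_\xi,\quad\text{where }w_i\geq0,\ w=\sum_{i=1}^mw_i\leq1,\ z\in[z_-,z_+].\label{pyr}
\end{align}
Lemma~\ref{lem:hide} adapts the string guessing argument of \cite{braun17}.

\begin{lemma}
\label{lem:hide}
Suppose that, for each $\sigma$, no output is correct for both $\cC_{\sigma,+}$ and $\cC_{\sigma,-}$. Then every randomized algorithm needs more than $m/16$ calls.
\end{lemma}

\begin{proof}
Draw $\sigma$ and $\xi$ uniformly and independently. Given a query $u$, the oracle scans the indices by decreasing $|\langle h_i,u\rangle|$ until it finds one with $\sigma_i\langle h_i,u\rangle\leq0$. It returns $\sigma_ih_i+z$, where $z$ minimizes $\langle\cdot,u\rangle$ over $\{z_+,z_-\}$. Ties are broken in a fixed order. This answer is valid and does not depend on $\xi$. If the scan finds no index, the oracle returns any valid answer.

Each sign inspected for the first time stops the scan with conditional probability at least $1/2$. So each call, up to and including the first failed scan, inspects at most $2$ new signs in expectation. A failed scan inspects all $m$ signs. By Markov's inequality, it occurs within $m/16$ calls with probability at most $1/8$. Otherwise, the output is independent of $\xi$. The probability of success is thus at most $1/8+7/16<2/3$.
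\end{proof}

\subsection{The complexity in the \texorpdfstring{$\ell_p$}{lp}-norm}

\begin{theorem}
\label{th:forward}
For every $p\in\left]1,+\infty\right[$, there exists $c_p>0$ with the following property. Let $0<\epsilon\leq c_pD$, $d\geq8\epsilon$, and
\begin{align*}
 T_p=\left(\frac{D}{\epsilon}\right)^\kappa\left(\frac{d}{\epsilon}\right)^{|p-2|/(s-1)}.
\end{align*}
Consider the instances where $\cC\subset\R^n$ has $\ell_p$-diameter at most $D$ and $\dist_p(x^*,\cC)\leq d$. Then FW reaches forward error $\epsilon$ with $\cO_p(T_p)$ calls. If $n\geq T_p$, then every randomized algorithm needs $\Omega_p(T_p)$ calls.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:fw} to $F=\|\cdot-x^*\|_p^s$, with $L=SD^s$ and $\tau=c\,\epsilon^{\bar p}/d^{\bar p-s}$, where $c\in\left]0,1\right]$. The output satisfies $\|x-x^*\|_p\leq2d$, so
\begin{align*}
 \|x-x^*\|_p^{\bar p}-\dist_p(x^*,\cC)^{\bar p}\leq\frac{\bar p}{s}(2d)^{\bar p-s}\tau.
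\end{align*}
By~\eqref{convex}, the forward error is at most $\epsilon$ if $c$ is small enough in terms of $p$. Since $\bar p-s=|p-2|$, the number of calls is $\cO_p(T_p)$.

For the lower bound, let $d_0=d/2$ and $z_\pm=\pm4\epsilon e$. The vector $e$ will have norm $1$, and the vectors $h_i$ will have norm $D/4$ and vanish on the support of $e$. Then $\cC_{\sigma,\xi}$ has diameter at most $D/2+8\epsilon\leq D$. It suffices to show that $\|z_\xi-x^*\|_p\leq d$ and that every point~\eqref{pyr} with $w\geq1/4$ is farther from $x^*$ than $z_\xi$. Indeed, the coefficient of the projection on $e$ is then above $2\epsilon$ for $\xi=+$ and below $-2\epsilon$ for $\xi=-$, so Lemma~\ref{lem:hide} applies.

\emph{Case $p\geq2$.} Let $k\in\left]m,2m\right]$ be a power of $2$, and take a Hadamard matrix of order $k$ whose first column is the all-ones vector $\mathbf{1}$. In $\R^k\times\R$, let $x^*=(-d_0k^{-1/p}\mathbf{1},0)$ and $e=(0,1)$. Let the $h_i$ be $m$ other columns, multiplied by $(D/4)k^{-1/p}$. Then $\|z_\xi-x^*\|_p^p=d_0^p+(4\epsilon)^p\leq d^p$. If $w\geq1/4$, the power mean inequality and the orthogonality of the columns give
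\begin{align*}
 \|x-x^*\|_p^p\geq\left(d_0^2+\frac{D^2}{16}\sum_{i=1}^mw_i^2\right)^{p/2}\geq d_0^p+\frac{d_0^{p-2}D^2}{256m}.
\end{align*}
So any $m<d_0^{p-2}D^2/(256(4\epsilon)^p)$ is suitable.

\emph{Case $p<2$.} In $\R^2\times\R^m$, let $x^*=-2^{-1/p}d_0(1,1,0)$ and $e=2^{-1/p}(1,-1,0)$. Let the $h_i$ be the last $m$ canonical vectors, multiplied by $D/4$. For all $t\in\R$,
\begin{align*}
 d_0^p\leq\|te-x^*\|_p^p\leq(d_0^2+t^2)^{p/2}\leq d_0^p+d_0^{p-2}t^2.
\end{align*}
In particular, $\|z_\xi-x^*\|_p\leq d$. If $w\geq1/4$, then $\|x-x^*\|_p^p\geq d_0^p+(D/16)^pm^{1-p}$. So any $m$ with $m^{p-1}<(D/16)^pd_0^{2-p}/(4\epsilon)^2$ is suitable.

In both cases, for $c_p$ small, the largest suitable $m$ is $\Omega_p(T_p)$, and the construction uses at most $T_p$ coordinates.
\end{proof}

For example, let $p=7$ and $D=d=1$. The projection is within $\epsilon$ of a combination of $\cO(\epsilon^{-2})$ vertices, but locating it takes $\Theta(\epsilon^{-7})$ calls. If the target may move by $\epsilon$, then $\cO(\epsilon^{-2}\ln^2(1/\epsilon))$ calls suffice, by Corollary~\ref{cor:back}(ii).

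\subsection{Arbitrary norms}

In Theorem~\ref{th:forward}, the bound is independent of $d$ only for $p=2$. To extend this to all norms, let $\Delta(\|\cdot\|)$ be the Banach-Mazur distance to Euclidean space. It is the least $\Delta$ such that $|\cdot|/\Delta\leq\|\cdot\|\leq|\cdot|$ for some Euclidean norm $|\cdot|$.

\begin{theorem}
\label{th:rigid}
Let $\|\cdot\|$ be any norm on $\R^n$ and $\Delta=\Delta(\|\cdot\|)$. The constants below are absolute.
\begin{enumerate}[label=(\roman*)]
\item Suppose that a randomized algorithm with $T\geq1$ calls returns, for every $x^*\in\R^n$ and every polytope $\cC$ of diameter at most $1$, a point within distance $1/40$ of some point of $\cC$ nearest to $x^*$. Then $\Delta=\cO(T)$.
\item There is a norm $\|\cdot\|'$, with $\|\cdot\|/\sqrt2\leq\|\cdot\|'\leq\sqrt2\|\cdot\|$, in which FW reaches forward error $\epsilon\leq D$ with $\cO(\Delta^4D^2/\epsilon^2)$ calls, for every $x^*$ and every compact convex set of diameter at most $D$.
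\end{enumerate}
\end{theorem}

For a distant target, the objective is governed by the curvature of the unit sphere at a single point. Either this curvature is nearly isotropic on a large subspace, which is then nearly Euclidean, or we can hide a vertex along the flattest direction. Since the norm may be nonsmooth, we use generalized curvatures in the spirit of \cite{rockafellar85,zahle86}. Lemma~\ref{lem:curv} is proved in Appendix~\ref{apx}.

\begin{lemma}
\label{lem:curv}
Let $\|\cdot\|$ be a norm on $\R^n$, $n\geq2$. There exist a unit vector $y$, a linear hyperplane $\mathcal{H}$, a subspace $\{0\}\neq\mathcal{H}_0\subset\mathcal{H}$, and a positive semidefinite quadratic form $Q$ on $\mathcal{H}_0$, with a kernel of dimension at most $1$, such that the following holds. Set $Q=+\infty$ on $\mathcal{H}\setminus\mathcal{H}_0$. Then, as $\theta\to0^+$:
\begin{enumerate}[label=(\roman*)]
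\item if $h_\theta\to h$ in $\mathcal{H}$ along a sequence, then $\liminf(\|y+\theta h_\theta\|-1)/\theta^2\geq Q(h)$;
\item for every $h\in\mathcal{H}_0$, there exist $h_\theta\to h$ in $\mathcal{H}$ with $(\|y+\theta h_\theta\|-1)/\theta^2\to Q(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:rigid}]
(i) Let $m=16T$. John's theorem gives $\Delta\leq\sqrt n$, so we can assume that $n\geq2m+2$. Apply Lemma~\ref{lem:curv}. Let $e$ minimize $Q$ over the unit vectors of $\mathcal{H}_0$, and let $\lambda=Q(e)$.

We claim that there are no $h_1,\ldots,h_m\in\mathcal{H}$ of norm $1/4$, with $e,h_1,\ldots,h_m$ linearly independent, such that
\begin{align}
 Q\left(te+\sum_{i=1}^ma_ih_i\right)>\frac{\lambda}{25}\quad\text{whenever }t\in\R\text{ and }\sum_{i=1}^m|a_i|\geq\frac14.\label{aniso}
\end{align}
Suppose otherwise. Let $x^*=-y/\theta$, so that $\|x-x^*\|=\|y+\theta x\|/\theta$. Let $z_\pm\to\pm e/5$ be given by Lemma~\ref{lem:curv}(ii). For $\theta$ small, the polytopes $\cC_{\sigma,\xi}$ are well defined and have diameter at most $1$.

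For $\theta$ small, every nearest point also has $w<1/4$ in~\eqref{pyr}. If not, some sequence of nearest points would converge to a point $h$ of the form in~\eqref{aniso}. Comparing them with $z_\xi$ and applying Lemma~\ref{lem:curv} would give $Q(h)\leq Q(e/5)=\lambda/25$, a contradiction.

Hence every nearest point is within $(1/4+\|z_+-z_-\|)/4$ of $z_\xi$. The sets of nearest points for $\xi=+$ and $\xi=-$ are thus at distance at least $\|z_+-z_-\|/2-1/8$. This tends to $3/40>2/40$, which contradicts Lemma~\ref{lem:hide} and proves the claim.

By the claim, $\mathcal{H}_0$ has codimension less than $m$ in $\mathcal{H}$, since otherwise we could take the $h_i$ in a complement of $\mathcal{H}_0$. Now select vectors $h_1,h_2,\ldots\in\mathcal{H}_0$ of norm $1/4$ with $Q(h_i)>m\lambda$, each $Q$-orthogonal to $e$ and to its predecessors, for as long as possible. Together with $e$, they are linearly independent. If we could select $m$ of them, then the left-hand side of~\eqref{aniso} would exceed $m\lambda\sum_ia_i^2\geq\lambda/16$, against the claim. So the selection stops earlier, and there is a subspace $\mathcal{E}\subset\mathcal{H}_0$, of codimension $k\leq2m$ in $\R^n$, on which
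\begin{align*}
 \lambda\|h\|^2\leq Q(h)\leq16m\lambda\|h\|^2.
\end{align*}
As $\dim\mathcal{E}\geq2$, the form $Q$ does not vanish identically on $\mathcal{E}$. Thus $\lambda>0$, and $\mathcal{E}$ is within Banach-Mazur distance $4\sqrt m$ of Euclidean space.

Let $\gamma_2$ be the norm of factorization through a Hilbert space, so that $\Delta=\gamma_2(I)$. Every $k$-dimensional subspace of a normed space is the range of a projection whose $2$-summing norm, hence whose $\gamma_2$-norm, is at most $\sqrt k$ \cite[Ch.~3]{pisier89}. Apply this to the annihilator of $\mathcal{E}$ in the dual space, and take the adjoint. We obtain a projection $R$ with kernel $\mathcal{E}$ and $\|R\|\leq\gamma_2(R)\leq\sqrt k$. Since $I-R$ maps into $\mathcal{E}$,
\begin{align*}
 \Delta\leq\gamma_2(R)+\gamma_2(I-R)\leq\sqrt k+4\sqrt m(1+\sqrt k)=\cO(T).
\end{align*}

(ii) Let $|\cdot|$ be a Euclidean norm with $|\cdot|/\Delta\leq\|\cdot\|\leq|\cdot|$, and define
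\begin{align*}
 (\|x\|')^2=\min_{z\in\R^n}\left\{\|z\|^2+|x-z|^2\right\}+|x|^2/\Delta^2.
\end{align*}
The minimum lies between $\|x\|^2/2$ and $\|x\|^2$, which gives the equivalence of the norms. The function $F=(\|\cdot-x^*\|')^2$ is $4$-smooth and $(2/\Delta^2)$-strongly convex with respect to $|\cdot|$, and $\cC$ has $|\cdot|$-diameter at most $\sqrt2\Delta D$. So Lemma~\ref{lem:fw} applies with $s=2$ and $L=4\Delta^2D^2$. If $\pi$ is the projection, the output satisfies $(\|x-\pi\|')^2\leq2|x-\pi|^2\leq2\Delta^2\tau$. We conclude by taking $\tau=\epsilon^2/(2\Delta^2)$.
\end{proof}

\begin{remark}
A Banach space is isomorphic to a Hilbert space if and only if $\Delta$ is bounded over its finite-dimensional subspaces \cite{joichi66}. So if a fixed number of calls suffices for the task in Theorem~\ref{th:rigid}(i) in all these subspaces, then the space is isomorphic to a Hilbert space.
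\end{remark}

\section{Final remarks}

For targets outside of $\cC$, the approximate Carath\'eodory theorem has an efficient counterpart in terms of the backward error. The cardinality is unchanged, and the deterministic cost of reaching accuracy $\delta$ is the Carath\'eodory bound evaluated at $\epsilon/\ln(\epsilon/\delta)$. In terms of the forward error, finding a sparse projection is polynomially more expensive than describing it, for every $p\in\left]1,+\infty\right[$ other than $2$.

Several questions remain. The oracle in Theorem~\ref{th:lower} adapts to the queries, and we do not know whether randomization can lower the power of the logarithm. We have not determined the sharp dependence of the constants on $p$, nor the cost of the proximal steps in finite precision. Lastly, Theorem~\ref{th:rigid} leaves a gap between $\Delta$ and $\Delta^4$.

\appendix

\section{Additional proofs}
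\label{apx}

\begin{proof}[Proof of Lemma~\ref{lem:fw}]
Let $h_t=F(z_t)-\min_\cC F$ and $m=(2L/\tau)^{1/(s-1)}\geq1$. By convexity, $h_t\leq g_t$, which gives the guarantee on the output. Since $L\gamma_t^{s-1}\leq g_t/2$, each step decreases $h_t$ by at least $\gamma_tg_t/2$. If $\gamma_0=1$, then $h_1\leq h_0-g_0+L\leq L$. Otherwise, $h_1\leq g_0\leq2L$. Thus $h_t\leq2L$ for all $t\geq1$.

Let $i\geq0$ be an integer with $2^i\tau\leq2L$. A step with $g_t>2^i\tau$ has $\gamma_t\geq2^i/m$, so it decreases $h_t$ by at least $4^i\tau/(2m)$. Hence at most $4m/2^i$ steps $t\geq1$ have $h_t\in\left]2^i\tau,2^{i+1}\tau\right]$. Every step has $g_t>\tau$, so at most $2m$ steps have $h_t\leq\tau$. There are therefore at most $10m+1$ steps. The number of calls and the cardinality are at most $10m+2\leq12m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Let $\cK$ be the unit ball of $\|\cdot\|$, let $\mathcal{B}$ be the Euclidean unit ball, and let $\Pi$ be the Euclidean projection onto $\cK$. The map $\Pi$ is $1$-Lipschitz-continuous and is the gradient of a convex function. At almost every $\zeta$, it therefore has a symmetric derivative $M$ with eigenvalues $\mu_1,\ldots,\mu_n\in[0,1]$.

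For $t>0$, the map $\zeta\mapsto\Pi\zeta+t(\zeta-\Pi\zeta)$ is a Lipschitz bijection from $(\cK+\mathcal{B})\setminus\cK$ onto $(\cK+t\mathcal{B})\setminus\cK$. By the area formula,
\begin{align*}
 \operatorname{vol}(\cK+t\mathcal{B})-\operatorname{vol}(\cK)=\int_{(\cK+\mathcal{B})\setminus\cK}\prod_{i=1}^n(\mu_i+t(1-\mu_i))\dd\zeta.
\end{align*}
By Steiner's formula \cite{schneider14}, the coefficient of $t^{n-1}$ on the left is positive. So we can fix $\zeta\notin\cK$ at which $\sum_i\mu_i\prod_{j\neq i}(1-\mu_j)>0$. There, $M\neq0$ and at most one eigenvalue equals $1$.

Let $y=\Pi\zeta$, $\nu=\zeta-y$, and $c=\langle y,\nu\rangle>0$. Since $\Pi$ is constant on the ray $y+\R_+\nu$, we have $M\nu=0$. Let $\mathcal{H}=\nu^\perp$ and $\mathcal{H}_0=M\mathcal{H}$, and define
\begin{align*}
 Q(Mw)=\frac{\langle Mw,(I-M)w\rangle}{2c}\quad\text{for }w\in\mathcal{H}.
\end{align*}
Diagonalizing $M$ shows that $Q$ is well defined and positive semidefinite, with a kernel of dimension at most $1$.

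For $w\in\mathcal{H}$, let
\begin{align*}
 y_\theta&=\Pi(\zeta+\theta w)=y+\theta Mw+o(\theta),\\
 \nu_\theta&=\zeta+\theta w-y_\theta=\nu+\theta(I-M)w+o(\theta).
\end{align*}
For $\theta$ small, $\|y_\theta\|=1$ and $\nu_\theta$ is an outer normal to $\cK$ at $y_\theta$. The function $\dist_2(\cdot,\cK)^2/2$ has gradient $I-\Pi$, so
\begin{align*}
 \|\nu_\theta\|_2^2=\|\nu\|_2^2+\theta^2\langle w,(I-M)w\rangle+o(\theta^2).
\end{align*}
Expanding the square directly gives $\|\nu_\theta\|_2^2=\|\nu\|_2^2+2\langle y-y_\theta,\nu\rangle+\theta^2\|(I-M)w\|_2^2+o(\theta^2)$. By comparison,
\begin{align}
 \langle y-y_\theta,\nu\rangle=c\,\theta^2Q(Mw)+o(\theta^2).\label{second}
\end{align}

For (ii), write $h=Mw$ and define $h_\theta$ by $y+\theta h_\theta=cy_\theta/\langle y_\theta,\nu\rangle$. Then $h_\theta\in\mathcal{H}$. By~\eqref{second}, we have $h_\theta\to h$ and $\|y+\theta h_\theta\|=1+\theta^2Q(h)+o(\theta^2)$.

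For (i), we use $\|x\|\geq\langle x,\nu_\theta\rangle/\langle y_\theta,\nu_\theta\rangle$ and~\eqref{second}. For every $w\in\mathcal{H}$,
\begin{align*}
 \frac{\|y+\theta h_\theta\|-1}{\theta^2}\geq\frac{\langle y+\theta h_\theta-y_\theta,\nu_\theta\rangle}{\theta^2\langle y_\theta,\nu_\theta\rangle}\longrightarrow\frac{\langle h,(I-M)w\rangle}{c}-Q(Mw).
\end{align*}
If $h\in\mathcal{H}_0$, we choose $w$ with $Mw=h$, and the limit is $Q(h)$. Otherwise, we take for $w$ a large multiple of the component of $h$ in $\ker M$, and the limit is arbitrarily large.
\end{proof}

\end{document}
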